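\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=26mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{COR}{Corollary}[section]
\newtheorem{LEM}{Lemma}[section]
\newtheorem{ASS}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{REM}{Remark}[section]
\newcommand{\vc}{\bm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\piN}{\vc{\pi}^{(N)}}
\newcommand{\PN}{\vc{P}^{(N)}}
\newcommand{\tP}{\widetilde{\vc{P}}}
\newcommand{\tpi}{\widetilde{\vc{\pi}}}
\newcommand{\mA}{\overline{\vc{m}}_A}

\title{A computable total-variation error bound for the
level-increment-truncation approximation of level-dependent
Markov chains with negative drift}
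\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the error in the stationary distribution caused by
truncating the upward level increments of a block-structured Markov chain.
The blocks may depend on the level, and jumps may be unbounded in both
directions. We assume a negative drift $-d$, uniformly integrable downward
jumps, and two local non-degeneracy conditions. The main theorem is an explicit
Lipschitz estimate for Poisson's equation. It bounds the total-variation error,
for every truncation parameter, by a computable multiple of the mean increment
removed. With the local constants fixed, the multiple is $O(1/d)$ if the
downward jumps have an envelope of finite variance. Already for single-phase
chains this condition is necessary in the worst case, and for a power-law
envelope of index $\alpha\in(1,2)$ the worst-case multiple is
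$\exp\{\Theta(d^{-(2-\alpha)/(\alpha-1)})\}$. Corollaries treat aperiodic
M/G/1-type chains, asymptotically level-independent chains, and
join-the-shortest-queue systems with light-tailed batches in heavy traffic.
\end{abstract}

\section{Introduction}

This paper studies how far the stationary distribution of a block-structured
Markov chain moves when its upward jumps are cut off at a threshold. Such a
cut-off is the usual way to run Ramaswami's recursion \cite{Rama88} for an
M/G/1-type chain \cite{Neut89}, and the threshold has to be chosen so that a
prescribed tolerance is met.

Let $\{Z_n=(X_n,J_n)\}$ be a Markov chain on $\bbS=\bigcup_{k\ge0}\bbL_k$, where
$\bbL_0=\{0\}\times\{1,\dots,M_0\}$ and $\bbL_k=\{k\}\times\{1,\dots,M_1\}$ for
$k\in\bbN=\{1,2,\dots\}$. Its transition matrix, partitioned by levels, is
\[
\vc{P}=
\begin{pmatrix}
\vc{P}(0;0)&\vc{P}(0;1)&\vc{P}(0;2)&\cdots\\
\vc{P}(1;0)&\vc{P}(1;1)&\vc{P}(1;2)&\cdots\\
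\vc{P}(2;0)&\vc{P}(2;1)&\vc{P}(2;2)&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
The level increment $\Delta=X_1-X_0$ is assumed to have a finite mean from every
initial state. The chain is of M/G/1 type if $\vc{P}(k;\ell)=\vc{O}$ for
$\ell<k-1$ and $\vc{P}(k;\ell)=\vc{A}_{\ell-k}$ for $k,\ell\ge1$. Given a
sequence $\{\vc{A}_n\}$, we write
\[
\vc{A}=\sum_n\vc{A}_n,\qquad \mA=\sum_n n\vc{A}_n\vc{e},\qquad
\sigma=\vc{\varpi}\mA,
\]
where $\vc{e}$ is the column vector of ones and $\vc{\varpi}$ is the stationary
distribution of $\vc{A}$. In the M/G/1-type case, the $(i,j)$th element of the
matrix $\vc{G}$ is the probability that level $1$ is first reached in phase $j$
from the state $(2,i)$. The standard setting is the following.

\begin{ASS}\label{ass:MG1}
The matrix $\vc{P}$ is irreducible and of M/G/1 type, $\vc{A}$ is irreducible,
$\sigma<0$, and the unique closed class of $\vc{G}$ is aperiodic.
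\end{ASS}

For $N\in\bbN$, the \emph{level-increment (LI) truncation} $\PN$ of a general
$\vc{P}$ redirects every transition $(k,i)\to(\ell,j)$ with $\ell>k+N$ to
$(k+N,j)$. Let $\vc{\pi}$ and $\piN$ be stationary distributions of $\vc{P}$ and
$\PN$, with level-wise subvectors $\vc{\pi}_k$ and $\piN_k$. Put
\begin{equation}\label{eq:delta}
\delta_N=\sum_{x\in\bbS}\pi^{(N)}(x)\,\EE_x[(\Delta-N)^+],\qquad
\gamma_N=\sum_{x\in\bbS}\pi^{(N)}(x)\,\PP_x(\Delta>N).
\end{equation}
Thus $\delta_N$ is the mean increment removed per step, and
$\gamma_N\le\delta_N\le\sup_x\EE_x[(\Delta-N)^+]$.

Ouchi and Masuyama analyzed this approximation for M/G/1-type chains. In the
notation \eqref{eq:delta}, their level-wise formula reads
\begin{equation}\label{eq:OM}
\lim_{N\to\infty}\frac{\piN_k-\vc{\pi}_k}{\delta_N}
=\frac{\vc{\pi}_k}{-\sigma},\qquad k\ge0 .
\end{equation}
They proved it when the integrated tail of the increments is long-tailed
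\cite{OM1} and, under Assumption~\ref{ass:MG1}, when it is of geometric type
\cite{OM2}. The total-variation error in the long-tailed case is the subject of
\cite{OM3}. In \cite[Section~3]{OM2} they ask for control of the whole
distribution, and for a computable bound valid at finite $N$. They suggest
deriving one from a Foster--Lyapunov drift condition, as has been done for
truncations of the state space \cite{Masu15,Masu16}.

The usual use of a drift condition does not give the right order. A drift $-d$
bounds the solution of Poisson's equation by a multiple of the Lyapunov function
\cite{GM96}, and this leads to a bound proportional to
$\EE[X_0+\Delta;\Delta>N]/d$. For geometric tails, that exceeds $\delta_N/d$ by
a factor of order $N$ plus the mean level. What is needed is a bound on the
\emph{differences} of the solution. Such bounds are known from explicit
formulas, for example for birth--death chains \cite{BX01}. General perturbation
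theorems \cite{Kart96,RS18} assume geometric contraction instead.

The main contribution of this paper is a difference bound obtained from the
drift condition, a tail bound on the downward jumps, and two local conditions
(Assumption~\ref{ass:main}). It needs no level independence, skip-free
structure, monotonicity or geometric ergodicity, and the upward jumps enter only
through first moments. It yields
\[
\|\piN-\vc{\pi}\|\le C\delta_N\qquad\text{for all }N\in\bbN
\]
with an explicit $C$, and a corresponding bound for any other perturbation of
$\vc{P}$. The rate $\delta_N$ is exact for asymptotically level-independent
chains (Assumption~\ref{ass:asym}), to which we also extend \eqref{eq:OM}. We
then determine, for single-phase chains, exactly which tail bounds on the
downward jumps guarantee a finite $C$, and which guarantee $C=O(1/d)$ in heavy
traffic. For power-law tail bounds, the worst-case constant changes from $1/d$
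to a stretched exponential as the index passes below~$2$.

The proof combines two known devices. One is the comparison of a function at two
points with a concave function of their distance, as in Ishii and Lions
\cite{IL90}, Chen and Wang \cite{CW97} and Eberle \cite{Eber16}. The other is to
run two copies of a chain on separate clocks, as in shift-coupling \cite{AT93}
and the coupling of renewal processes \cite{Lind92}. When the copies are far
apart we move only the higher one. The transition laws at distant levels are
then never compared, so no regularity in the level is required.

Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} discusses
the choice of $N$ and what remains open. The longer proofs are in the
appendices.

\section{Main results}\label{sec:main}

Section~\ref{sec:def} fixes the notation and the assumptions.
Section~\ref{sec:thm} gives the main theorem and four corollaries.
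Section~\ref{sec:sharp} shows in what sense the theorem is sharp.

\subsection{Basic definitions and assumptions}\label{sec:def}

We write $t^{\pm}=\max(\pm t,0)$ and $\bbZ_+=\{0,1,\dots\}$. For a row vector,
$\|\cdot\|$ is the sum of the absolute values of its elements. Functions on
$\bbS$ are treated as column vectors, with supremum norm $\|\cdot\|_\infty$. In
the next assumption and in Theorem~\ref{th:main}, $\bbS$ may be any countable
set.

\begin{ASS}\label{ass:main}
There exist a function $V:\bbS\to[0,\infty)$, a nonincreasing function
$\psi:[1,\infty)\to[0,\infty)$ with $\lim_{s\to\infty}\psi(s)=0$, and constants
$d,p,q\in(0,1]$ and $b\ge1$ with the following properties. Let
$\xi=V(Z_1)-V(Z_0)$. For every $x$ with $V(x)>1$,
\begin{enumerate}
\item[(i)] $\EE_x[\xi]\le-d+\psi(V(x))$;
\item[(ii)] $\EE_x[(\xi^--s)^+]\le\psi(s)$ for all $s\ge1$;
\item[(iii)] $\EE_x[\xi^2;\,-1\le\xi\le0]\ge p$.
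\end{enumerate}
For every $x,y$ with $|V(x)-V(y)|\le1$,
\begin{enumerate}
\item[(iv)] there are copies $Z,Z'$ of the chain, started at $x,y$ on a common
probability space, and respective stopping times $\tau,\tau'$ such that
\[
\PP(Z_\tau=Z'_{\tau'})\ge q,\qquad
\EE[\tau+\tau']\le b/d,\qquad
\EE|V(Z_\tau)-V(Z'_{\tau'})|\le b .
\]
\end{enumerate}
\end{ASS}

Under this assumption we define the finite constant
\begin{equation}\label{eq:Lambda}
\Lambda=\frac2d\exp\Biggl\{\frac{12}{p}\sum_{j=1}^\infty
\Bigl(\psi(j)-\frac d6\Bigr)^+\Biggr\}
\end{equation}
and the metric
\[
\varrho(x,y)=|V(x)-V(y)|+\frac{2b}{q}\,\mathbf{1}(x\ne y).
\]
The Wasserstein distance $\mathcal{W}(\mu,\nu)$ is the infimum of
$\EE[\varrho(Y,Y')]$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$.

\begin{REM}
Condition (i) is Foster's condition, and (ii) makes the downward jumps uniformly
integrable. We call $\psi$ their \emph{envelope}. Conditions (iii) and (iv) say
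that small downward steps occur and that states of similar height can be brought
together. If $\xi^-$ is stochastically dominated by a variable $Y$, then (ii)
holds with $\psi(s)=\EE[(Y-s)^+]$, and $\sum_j\psi(j)<\infty$ exactly when $Y$
has finite variance. If $\EE_x[(\xi^-)^\alpha]\le c$ for some $\alpha>1$, then
(ii) holds with $\psi(s)=cs^{1-\alpha}$.
\end{REM}

The next assumption is used only for the convergence formulas.

\begin{ASS}\label{ass:asym}
The block-structured matrix $\vc{P}$ is irreducible, and the following hold.
\begin{enumerate}
\item[(i)] $\lim_{s\to\infty}\sup_x\EE_x[\,|\Delta|;\,|\Delta|>s\,]=0$.
\item[(ii)] The limits $\vc{A}_n=\lim_{k\to\infty}\vc{P}(k;k+n)$, $n\in\bbZ$,
exist, $\vc{A}$ is irreducible, and $\sigma<0$.
\item[(iii)] The Markov additive process with kernel $\{\vc{A}_n\}$ is
aperiodic: the level displacements of its paths from phase $1$ to phase $1$
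have greatest common divisor $1$.
\end{enumerate}
\end{ASS}

Assumption~\ref{ass:MG1} is a special case of Assumption~\ref{ass:asym}; for
(iii), see \cite[Remark~2.1]{OM2}.

\subsection{The main theorem and its corollaries}\label{sec:thm}

The main theorem turns a Wasserstein distance between transition laws into a
total-variation distance between stationary distributions.

\begin{THM}\label{th:main}
If Assumption~\ref{ass:main} holds, then every bounded function $h$ satisfies
\begin{equation}\label{eq:grad}
|h(x)-h(y)|\le\Lambda\,\varrho(x,y)\,\|h-\vc{P}h\|_\infty,\qquad x,y\in\bbS .
\end{equation}
Moreover, let $\vc{\pi}$ be a stationary distribution of $\vc{P}$, and let
$\tpi$ be a stationary distribution of an arbitrary stochastic matrix $\tP$ on
$\bbS$. Then
\begin{equation}\label{eq:pert}
\|\tpi-\vc{\pi}\|\le2\Lambda\sum_{x\in\bbS}\widetilde\pi(x)\,
\mathcal{W}\bigl(\tP(x,\cdot),\vc{P}(x,\cdot)\bigr).
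\end{equation}
\end{THM}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first corollary is the error bound for LI truncation.

\begin{COR}\label{cor:LI}
Suppose that a block-structured $\vc{P}$ satisfies Assumption~\ref{ass:main}
with $V(k,i)=(k+w_i)/R$ for $k\ge1$, where $w_i\ge0$ and $R>0$. Then $\vc{\pi}$
and $\piN$ exist, and every choice of $\piN$ satisfies
\begin{equation}\label{eq:LI}
\|\piN-\vc{\pi}\|\le2\Lambda\Bigl(\frac{\delta_N}{R}+\frac{2b}{q}\gamma_N\Bigr),
\qquad N\in\bbN .
\end{equation}
\end{COR}

\begin{proof}
We have $\PN V\le\vc{P}V<\infty$ everywhere and $\vc{P}V\le V-d/2$ outside a
finite set, so Foster's criterion gives existence. Couple each transition with
its truncated version. The two destinations coincide if $\Delta\le N$, and
otherwise their $\varrho$-distance is $(\Delta-N)/R+2b/q$. Now apply
\eqref{eq:pert}.
\end{proof}

The second corollary gives the computable bound requested in \cite{OM2}. It
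makes no assumption on the tails of the increments beyond a finite mean.

\begin{COR}\label{cor:MG1}
Suppose that Assumption~\ref{ass:MG1} holds. Let $\vc{w}$ be the solution of
$(\vc{I}-\vc{A})\vc{w}=\mA-\sigma\vc{e}$ with $\min_iw_i=0$, and put
$R=1+\max_iw_i$. Choose $n\in\bbN$ such that
$q:=\sum_j\min_i(\vc{G}^n)_{i,j}>0$. Fix a state $x_*$, and let $t_*$ be the
largest mean hitting time of $x_*$ from $\bbL_0\cup\bbL_1$. Then
\[
\|\piN-\vc{\pi}\|\le\frac{4}{|\sigma|}
\Bigl\{\delta_N+\frac{4(n+3R+|\sigma|t_*)}{q}\,\gamma_N\Bigr\},
\qquad N\in\bbN .
\]
\end{COR}

\begin{proof}
Put $V(k,i)=(k+w_i)/R$ for $k\ge1$ and $V=0$ on $\bbL_0$. If $V(x)>1$, then $x$
has level at least $2$, so $\EE_x[\xi]=\sigma/R$ and $\xi\ge-1$. Hence
(i)--(iii) of Assumption~\ref{ass:main} hold with $d=|\sigma|/R$, $\psi=0$ and
$p=d^2$, and $\Lambda=2R/|\sigma|$. By the drift identity, the mean time to
descend $m$ levels to a positive level is at most $(m+R)/|\sigma|$.

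To check (iv), let $x$ and $y$ have levels $k\ge\ell$ and $|V(x)-V(y)|\le1$.
Then $k-\ell\le2R$. If $\ell>n$, stop both chains on reaching level $\ell-n$.
Both phase distributions dominate the vector of column minima of $\vc{G}^n$, so
they can be coupled to agree with probability at least $q$. If $\ell\le n$, stop
both chains at $x_*$. In either case the final values of $V$ differ by at most
$1$, and each stopping time has mean at most $(n+3R)/|\sigma|+t_*$. Thus (iv)
holds with $b=2(n+3R+|\sigma|t_*)/R$, and \eqref{eq:LI} gives the result.
\end{proof}

The third corollary shows that $\delta_N$ is the exact order of the error.

\begin{COR}\label{cor:asym}
Suppose that Assumption~\ref{ass:asym} holds and $\delta_N>0$ for all $N$. Then
the hypothesis of Corollary~\ref{cor:LI} is satisfied, the level-wise formula
\eqref{eq:OM} holds, and
\begin{equation}\label{eq:order}
\frac{2}{-\sigma}\le\liminf_{N\to\infty}\frac{\|\piN-\vc{\pi}\|}{\delta_N}
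\le\limsup_{N\to\infty}\frac{\|\piN-\vc{\pi}\|}{\delta_N}<\infty .
\end{equation}
If in addition $\gamma_N=o(\delta_N)$, then the ratio converges to
$2/(-\sigma)$.
\end{COR}

\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

\begin{REM}
The total-variation formula proposed in \cite[Section~3]{OM2}, and the one
stated for long tails in \cite[Theorem~3.5]{OM3}, correspond to the limit
$1/(-\sigma)$ in the same norm. By \eqref{eq:order}, this value is too small. It
counts the mass gained on fixed levels but not the equal mass lost at high
levels.
\end{REM}

Level dependence and unbounded downward jumps arise naturally when a
multidimensional chain is observed along a line. The last corollary is an
example. Consider $n\ge2$ exponential servers of unit rate, each with its own
queue. Batches arrive at Poisson rate $\lambda$, their sizes are independent
copies of $B\in\bbN$, and each batch joins a shortest queue. Let
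$\rho=\lambda\EE[B]/n<1$. Let $\vc{\pi}$ be the stationary distribution of the
ordered vector of queue lengths, and let $\piN$ be the one for the batch size
$\min(B,N)$.

\begin{COR}\label{cor:JSQ}
Suppose that $\EE[z^B]<\infty$ for some $z>1$. There is a constant $C$,
depending only on $n$ and the law of $B$, such that for all $\rho\in[1/2,1)$ and
$N\in\bbN$,
\[
\|\piN-\vc{\pi}\|\le C\Bigl\{\frac{\EE[(B-N)^+]}{1-\rho}+N\,\PP(B>N)\Bigr\}.
\]
\end{COR}

\begin{proof}
See Appendix~\ref{app:JSQ}.
\end{proof}

\subsection{Sharpness of the main theorem}\label{sec:sharp}

We now show that the exponential factor in \eqref{eq:Lambda} reflects the true
worst case, even with one phase. Fix $p\in(0,1/4]$ and a nonincreasing function
$\psi:[1,\infty)\to[0,\infty)$, which need not tend to zero. For $0<d\le p$, let
$\mathcal{C}(d)$ be the class of stochastic matrices on $\bbZ_+$ such that
$\EE_0[\Delta]<\infty$ and, for all $k\ge1$ and $s\ge1$,
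\[
\EE_k[\Delta]\le-d,\qquad \PP_k(\Delta=-1)\ge p,\qquad
\EE_k[(\Delta^--s)^+]\le\psi(s).
\]
Each such matrix has a unique stationary distribution, and the class is closed
under LI truncation. The best error constant for the class is
\[
C(d)=\sup\bigl\{\|\piN-\vc{\pi}\|/\delta_N:\
\vc{P}\in\mathcal{C}(d),\ N\in\bbN,\ \delta_N>0\bigr\}.
\]
We write $f\asymp g$ if $f/g$ lies between two positive constants for all small
$d$.

\begin{THM}\label{th:sharp}
The following hold.
\begin{enumerate}
\item[(i)] $C(d)<\infty$ for all $d\in(0,p]$ if and only if
$\lim_{s\to\infty}\psi(s)=0$.
\item[(ii)] $C(d)\ge1/(2d)$ always, and $C(d)=O(1/d)$ as $d\downarrow0$ if and
only if $\sum_{j\ge1}\psi(j)<\infty$.
\item[(iii)] If $\psi(s)=cs^{1-\alpha}$ with $c>0$, then
\begin{alignat*}{2}
C(d)&\asymp1/d&\qquad&\text{for }\alpha>2,\\
\log\{dC(d)\}&\asymp\log(1/d)&&\text{for }\alpha=2,\\
\log C(d)&\asymp d^{-(2-\alpha)/(\alpha-1)}&&\text{for }1<\alpha<2 .
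\end{alignat*}
\end{enumerate}
\end{THM}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{REM}
In the examples for $\alpha=2$, the second moment $\EE_k[(\Delta^-)^2]$ is
bounded uniformly in $k$ and $d$. A uniform bound on the second moment therefore
does not ensure an error of order $\delta_N/d$, whereas a uniform bound on any
higher moment does.
\end{REM}

\section{Concluding remarks}\label{sec:concl}

Corollary~\ref{cor:LI} gives a rigorous rule for the truncation parameter. Under
its hypothesis, the error of the whole distribution is at most $\varepsilon$ as
soon as
\[
\sup_x\EE_x[(\Delta-N)^+]\le\frac{\varepsilon}{2\Lambda(1/R+2b/q)} .
\]
This can be checked before any stationary distribution is computed. Suppose that
the left-hand side is at most $cr^{-N}$ with $r>1$, that $\psi$ is summable, and
that $c,r,\psi,p,q,b,R$ stay fixed as $d\downarrow0$. Then
$N=\log_r\{1/(d\varepsilon)\}+O(1)$ suffices. The numerical constants have not
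been optimized.

Two questions are not settled here. First, when $\gamma_N$ is comparable with
$\delta_N$, as it is for geometric tails, \eqref{eq:order} gives the order of
the total-variation error but not a limit. Second, the bounds on $C(d)$ do not
match for every envelope. If $\psi(s)\sim(\log s)/s$, they place $\log C(d)$
only between constant multiples of $\log(1/d)$ and $\log^2(1/d)$.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We prove a slightly finer estimate, which is also needed in
Appendix~\ref{app:asym}. For $\theta\in(0,1)$, define
\begin{gather*}
\kappa(s)=\frac2p\bigl\{3\psi(\max(s,1))-(1-\theta)d\bigr\}^+,\qquad s\ge0,\\
\varphi(r)=\frac1{\theta d}\int_0^r\exp\Bigl\{\int_t^\infty\kappa(s)\,ds\Bigr\}dt,
\qquad a=\frac{2b\varphi'(0)}{q}.
\end{gather*}
The function $\kappa$ is nonincreasing and has bounded support. Hence $\varphi$
is concave, $\varphi'\ge1/(\theta d)$, and $\varphi(r)-r/(\theta d)$ is bounded.
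Moreover, $-\varphi''=\kappa\varphi'$ almost everywhere, and $\kappa\varphi'$ is
nonincreasing.

\begin{LEM}\label{lem:grad}
If Assumption~\ref{ass:main} holds, then for every bounded $h$ and all
$x,y\in\bbS$,
\[
|h(x)-h(y)|\le\Phi(x,y)\,\|h-\vc{P}h\|_\infty,
\]
where $\Phi(x,y)=a\mathbf{1}(x\ne y)+\varphi(|V(x)-V(y)|)$.
\end{LEM}

\begin{proof}
By scaling $h$, it suffices to show that $c:=\|h-\vc{P}h\|_\infty<1$ implies
\[
m:=\sup_{x,y}\bigl\{|h(x)-h(y)|-\Phi(x,y)\bigr\}=0 .
\]
Since $h$ is bounded, $0\le m<\infty$. We claim that
\begin{equation}\label{eq:claim}
|h(x)-h(y)|-\Phi(x,y)\le m-(1-c),\qquad x\ne y .
\end{equation}
The claim gives $m\le\max\{0,m-(1-c)\}$, and thus $m=0$. By symmetry we may
assume that $r:=V(x)-V(y)\ge0$.

First, suppose that $r>1$. Then $V(x)\ge r>1$, so (i)--(iii) apply at $x$, and
$\psi(V(x))\le\psi(r)$. The properties of $\varphi$ give, for all $t\ge0$,
\[
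\varphi(t)-\varphi(r)\le\varphi'(r)\Bigl\{(t-r)
-\frac{\kappa(r)}2(t-r)^2\,\mathbf{1}(t\le r)\Bigr\}.
\]
Substitute $t=|r+\xi|=r+\xi+2(\xi^--r)^+$. On $\{-1\le\xi\le0\}$ we have
$t-r=\xi$. Taking expectations and using (i)--(iii), we obtain
\[
\EE_x[\varphi(|r+\xi|)]-\varphi(r)
\le\varphi'(r)\Bigl\{-d+3\psi(r)-\frac{p\kappa(r)}{2}\Bigr\}
\le-\theta d\,\varphi'(r)\le-1 .
\]
Therefore $\EE_x[\Phi(Z_1,y)]\le\Phi(x,y)-1$, and
\[
|h(x)-h(y)|\le c+\EE_x|h(Z_1)-h(y)|\le c+m+\Phi(x,y)-1 .
\]
This is \eqref{eq:claim}.

Next, suppose that $r\le1$, and take the coupling in (iv). Since
$\varphi(t)\le\varphi'(0)t$ and $\varphi'(0)\ge1/d$,
\[
\EE[\Phi(Z_\tau,Z'_{\tau'})]\le(1-q)a+b\varphi'(0)=a-b\varphi'(0)
\le\Phi(x,y)-b/d .
\]
Dynkin's formula gives $|\EE[h(Z_\tau)]-h(x)|\le c\,\EE[\tau]$, and likewise for
the other copy. Hence
\[
|h(x)-h(y)|\le cb/d+m+\Phi(x,y)-b/d .
\]
As $b/d\ge1$, this again gives \eqref{eq:claim}.
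\end{proof}

The second lemma is a form of the usual difference formula that involves only
bounded functions.

\begin{LEM}\label{lem:dual}
Suppose that every bounded solution of $h=\vc{P}h$ is constant, and let
$\vc{\pi}$ and $\tpi$ be stationary distributions of $\vc{P}$ and $\tP$. For
$f:\bbS\to[0,1]$, put $h_n=\sum_{t=0}^{n-1}(1-t/n)\vc{P}^tf$. Then
$\|h_n-\vc{P}h_n\|_\infty\le1$, $h_n-\vc{P}h_n\to f-\vc{\pi}f$ pointwise, and
\begin{equation}\label{eq:dual}
(\tpi-\vc{\pi})f=\lim_{n\to\infty}\tpi(\tP-\vc{P})h_n .
\end{equation}
\end{LEM}

\begin{proof}
We have $h_n-\vc{P}h_n=f-f_n$, where $f_n=n^{-1}\sum_{t=1}^n\vc{P}^tf$ takes
values in $[0,1]$. Since $\|f_n-\vc{P}f_n\|_\infty\le1/n$, every pointwise
subsequential limit of $\{f_n\}$ is invariant under $\vc{P}$, and so is
constant. The constant is $\vc{\pi}f$, because $\vc{\pi}f_n=\vc{\pi}f$. As $\bbS$
is countable, it follows that $f_n\to\vc{\pi}f$ pointwise. Finally,
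$\tpi(\tP-\vc{P})h_n=\tpi(f-f_n)$, and bounded convergence gives
\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\theta=1/2$. Since $\psi$ is nonincreasing,
\[
\int_0^\infty\kappa(s)\,ds\le\frac{12}p\sum_{j=1}^\infty(\psi(j)-d/6)^+ .
\]
Thus $\varphi'(0)\le\Lambda$ and $\Phi\le\Lambda\varrho$, and
Lemma~\ref{lem:grad} gives \eqref{eq:grad}. In particular,
Lemma~\ref{lem:dual} applies. By \eqref{eq:grad}, each $h_n$ is
$\Lambda$-Lipschitz for $\varrho$, so
\[
|(\tP-\vc{P})h_n(x)|\le\Lambda\,\mathcal{W}\bigl(\tP(x,\cdot),\vc{P}(x,\cdot)\bigr).
\]
Combining this with \eqref{eq:dual} and
$\|\tpi-\vc{\pi}\|=2\sup_{0\le f\le1}(\tpi-\vc{\pi})f$ proves \eqref{eq:pert}.
\end{proof}

\section{Proof of Corollary~\ref{cor:asym}}\label{app:asym}

First, we verify Assumption~\ref{ass:main}. Fix $\theta\in(0,1)$ and a solution
$\vc{w}\ge\vc{0}$ of $(\vc{I}-\vc{A})\vc{w}=\mA-\sigma\vc{e}$. Put
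$U(k,i)=k+w_i$ for $k\ge1$ and $U=0$ on $\bbL_0$. The increments of $U$ are
uniformly integrable, and their means tend to $\sigma$ as the level grows. Set
$V=U/R$ and $d=\theta|\sigma|/R$. If $R$ is large, then $d\le1$ and
\[
\EE_x[\xi]\le-d,\qquad \EE_x[\xi^-;\,\xi^->1]\le d/2
\qquad\text{whenever }V(x)>1 .
\]
Hence $\EE_x[\xi^-;\,\xi^-\le1]\ge d/2$. This gives (i), and (iii) with
$p=d^2/4$. Condition (ii) holds with $\psi(s)=\sup_x\EE_x[(\xi^--s)^+]$.

For (iv), consider the limiting Markov additive process. The displacements of
its paths from phase $1$ to phase $1$ form a semigroup that generates $\bbZ$, so
every integer is a difference of two of them. Consequently any two of its states
lead, by finite paths of positive probability, to a common state. Apart from
finitely many pairs meeting $\bbL_0$, the pairs with $|V(x)-V(y)|\le1$ fall into
finitely many classes under translation of the level. Fix two such paths for
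each class. At all sufficiently high levels, their probabilities under $\vc{P}$
are bounded below. The finitely many remaining pairs are joined by
irreducibility. Independent copies, stopped at the lengths of these paths,
satisfy (iv) for some $q$ and $b$, because $\sup_x\EE_x|\xi|<\infty$.

Next, we prove the upper bounds. Apply Lemmas~\ref{lem:grad} and \ref{lem:dual}
with the same $\theta$ and the coupling used for Corollary~\ref{cor:LI}. Since
$\varphi(r)-r/(\theta d)$ is bounded, there is a constant $C_\theta$ such that
\begin{equation}\label{eq:theta}
\|\piN-\vc{\pi}\|\le\frac{2\delta_N}{\theta^2|\sigma|}+C_\theta\gamma_N,
\qquad N\in\bbN .
\end{equation}

We then turn to \eqref{eq:OM}. Let $f$ be the indicator of a finite set, and fix
a state $x_0$. By \eqref{eq:grad}, a subsequence of $h_n-h_n(x_0)$ converges
pointwise to a $\varrho$-Lipschitz function $h$. Lemma~\ref{lem:dual} and
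dominated convergence give $h-\vc{P}h=f-\vc{\pi}f$ and
\begin{equation}\label{eq:tele}
(\piN-\vc{\pi})f=-\sum_x\pi^{(N)}(x)\,
\EE_x\Biggl[\sum_{k=X_0+N}^{X_1-1}\{h(k+1,J_1)-h(k,J_1)\}\Biggr].
\end{equation}
We claim that $h(k+1,i)-h(k,i)\to\vc{\pi}f/\sigma$ as $k\to\infty$, for each $i$.

Every sequence of levels tending to infinity has a subsequence $\{k_m\}$ along
which $h(k_m+n,i)-h(k_m,1)$ converges, for all $n\in\bbZ$ and $i$, to a limit
$H(n,i)$. The Lipschitz bound and uniform integrability yield
\begin{equation}\label{eq:H}
H(n,\cdot)-\sum_{\ell}\vc{A}_\ell H(n+\ell,\cdot)=-(\vc{\pi}f)\vc{e},
\qquad n\in\bbZ .
\end{equation}
Hence $D(n,i)=H(n+1,i)-H(n,i)$ is a bounded harmonic function of the Markov
additive process. By optional stopping, $D(\cdot,1)$ is harmonic for the random
walk obtained by observing that process in phase $1$. The Choquet--Deny theorem
\cite{CD60} states that a bounded harmonic function of a random walk on $\bbZ$
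is constant if the support of the step distribution generates $\bbZ$. Thus
$D(\cdot,1)$ equals a constant $\beta$, and stopping at the first visit to phase
$1$ gives $D\equiv\beta$. Substituting $H(n,i)=\beta n+H(0,i)$ into \eqref{eq:H}
and multiplying by $\vc{\varpi}$, we find $\beta\sigma=\vc{\pi}f$. This proves
the claim.

The inner sum in \eqref{eq:tele} has $(\Delta-N)^+$ terms, all with $k\ge N$.
Therefore $(\piN-\vc{\pi})f/\delta_N\to\vc{\pi}f/(-\sigma)$, which proves
\eqref{eq:OM}. Since $\|\piN-\vc{\pi}\|\ge2(\piN-\vc{\pi})f$ and $\vc{\pi}f$ can
be arbitrarily close to $1$, the lower bound in \eqref{eq:order} follows. The
other assertions follow from \eqref{eq:theta}, using $\gamma_N\le\delta_N$ for
the first and letting $\theta\uparrow1$ for the second. \qed

\section{Proof of Corollary~\ref{cor:JSQ}}\label{app:JSQ}

Below, $c$ and $C$ are positive constants that depend only on $n$ and the law of
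$B$, and may change from line to line. Let $\vc{P}$ be the chain of ordered
vectors $x_1\le\dots\le x_n$, uniformized at rate $\nu=\lambda+n\le2n$. With
probability $\lambda/\nu$ a batch is added to $x_1$. For each $i$, with
probability $1/\nu$ the coordinate $x_i$ is replaced by $(x_i-1)^+$. The vector
is then reordered. Define $\PN$ in the same way with $\min(B,N)$. For $\rho<1$,
Foster's criterion with $\sum_ix_i^2$ shows that both chains reach the empty
state in finite mean time. Thus Lemma~\ref{lem:dual} applies.

First, we recall the standard state-space-collapse estimate (cf.\ \cite{ES12}).
Let $\bar x$ be the mean of the coordinates, and let
$W(x)^2=\sum_i(x_i-\bar x)^2$. An arrival changes $W^2$ by at most
$2B(x_1-\bar x)+B^2$, and a service at a nonempty queue $i$ changes it by at
most $-2(x_i-\bar x)+1$. We have $\bar x-x_1\ge W(x)/n$,
$\sum_{i:x_i>0}(x_i-\bar x)\ge0$ and $\lambda\ge n/(2\EE[B])$. Therefore
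\[
\vc{P}W^2\le W^2-cW+C,
\]
and the same holds for $\PN$. In particular, $\piN W\le C$.

By concavity of the square root, $\vc{P}W\le W-c$ outside a set $\{W\le C\}$.
The increments of $W$ are dominated by $B$. The hitting time of this set thus
has mean at most $C(1+W(x))$, and has exponential tails uniformly over starting
states with bounded $W$ \cite{Haje82}. From this set, a bounded number of
services at a longest queue leads to the diagonal
$\bbD=\{(k,\dots,k):k\in\bbZ_+\}$. By repeated trials, the time
$T=\inf\{t\ge1:Z_t\in\bbD\}$ satisfies
\begin{equation}\label{eq:T}
\EE_x[T]\le C(1+W(x))\ \text{ for all }x,\qquad
\PP_x(T>t)\le Ce^{-ct}\ \text{ for }x\in\bbD .
\end{equation}

Next, we apply Theorem~\ref{th:main} to the chain $\widehat{\vc{P}}$ observed on
$\bbD$, with $V(k,\dots,k)=k$. Its increment satisfies $\xi\ge-T$. Starting from
$(k,\dots,k)$, no queue is empty before time $k$, so Dynkin's formula for
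$\bar x$ gives
\[
\EE[\xi]\le-\frac{1-\rho}{2n}+\EE[(T-k)^+].
\]
By \eqref{eq:T}, conditions (i) and (ii) hold with $d=(1-\rho)/(2n)$ and
$\psi(s)=Ce^{-cs}$. For $k\ge1$, a run of $n$ services at a longest queue gives
$\xi=-1$. This proves (iii) with $p=(2n)^{-n}$. It also proves (iv) with $q=p$
and $b\le C$, on moving the higher copy by one step of $\widehat{\vc{P}}$. Hence
$\Lambda\le C/(1-\rho)$.

Now let $h$ be bounded with $\|h-\vc{P}h\|_\infty\le1$. On $\bbD$ we have
$|h-\widehat{\vc{P}}h|\le\EE[T]\le C$. By \eqref{eq:grad},
\begin{equation}\label{eq:diag}
|h(y)-h(z)|\le\frac{C\|y-z\|_1}{1-\rho}
\end{equation}
for $y,z\in\bbD$. This extends to all $y$ and all $z\in\bbD$. Indeed, if
$y\ne z$, then $W(y)\le\|y-z\|_1$ and so $\EE_y[T]\le C\|y-z\|_1$. It remains to
use $|h(y)-\EE_y[h(Z_T)]|\le\EE_y[T]$ and $\EE_y\|Z_T-y\|_1\le C\,\EE_y[T]$.

Finally, let $y$ and $z$ be obtained from $x$ by adding batches of sizes $j>N$
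and $N$, respectively. Then $z\le y$ coordinatewise and $\|y-z\|_1=j-N$. Drive
two copies from $y$ and $z$ by the same arrivals and service positions. The
order is preserved, and the $\ell^1$-distance does not increase. Stop both when
the lower copy reaches $\bbD$. By \eqref{eq:T}, \eqref{eq:diag} and
$W(z)\le W(x)+N$,
\[
|h(y)-h(z)|\le C(N+W(x))+\frac{C(j-N)}{1-\rho}.
\]
Average over $j$ with the law of $B$ on $\{B>N\}$ and over $x$ with $\piN$.
Since $\piN W\le C$, the result follows from \eqref{eq:dual}. \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\paragraph{Upper bound.}
Suppose that $\psi(s)\to0$, and take $V(k)=k$. Conditions (i)--(iii) of
Assumption~\ref{ass:main} are immediate. For $x=k+1$ and $y=k$, take $\tau=1$
and $\tau'=0$. Since $|1+\Delta|=1+\Delta+2(\Delta^--1)^+$, condition (iv) holds
with $q=p$ and $b=1+2\psi(1)$. Corollary~\ref{cor:LI} gives
\begin{equation}\label{eq:upper}
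C(d)\le\frac{4(1+2b/p)}{d}
\exp\Biggl\{\frac{12}p\sum_{j=1}^\infty\Bigl(\psi(j)-\frac d6\Bigr)^+\Biggr\}.
\end{equation}

\paragraph{A test inequality.}
Suppose that the rows $k\ge1$ of $\vc{P}$ satisfy the conditions of
$\mathcal{C}(d)$ and have $\Delta\le1$. Given $N\in\bbN$, let the chain move from
$0$ to $N+1$ with probability $\eta$, and stay at $0$ otherwise. Then
$\delta_N=\eta\pi^{(N)}(0)>0$, and for bounded $h$,
\[
(\piN-\vc{\pi})(h-\vc{P}h)=\piN(\PN-\vc{P})h=\delta_N\{h(N)-h(N+1)\}.
\]
As $\eta\downarrow0$, the value of $h-\vc{P}h$ at $0$ tends to zero. Therefore
\begin{equation}\label{eq:test}
C(d)\ge\frac{|h(N+1)-h(N)|}{\sup_{k\ge1}|(h-\vc{P}h)(k)|}.
\end{equation}
In the two examples below, any unassigned probability is given to $\Delta=0$.

\paragraph{First example.}
We show that, for $m\in\bbN$,
\begin{equation}\label{eq:low1}
C(d)\ge(1+d/p)^{m-1}\qquad\text{whenever }\psi(2m)\ge2d .
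\end{equation}
The chain will descend through every second block of $m$ levels, and will rarely
enter the blocks in between. For $1\le k\le2m$, let $\Delta=-1$. For $k>2m$, let
\[
\PP_k(\Delta=-1)=p,\qquad
\PP_k(\Delta=1)=(p+d)\mathbf{1}(m\nmid k),\qquad
\PP_k(\Delta=-2m)=d/m .
\]
The drift is at most $-d$, and
$\EE_k[(\Delta^--s)^+]\le2d\,\mathbf{1}(s<2m)\le\psi(s)$ for $s\ge1$.

Put $z=p/(p+d)$, and define $H$ on $\bbZ$ by
\[
H(k)=1-\frac{2z^k}{1+z^m}\quad(0\le k\le m),\qquad H(k+m)=-H(k).
\]
The two rules agree because $H(m)=-H(0)$. Let $g=H(1)-H(0)>0$. The long jumps do
not change $H$. For $k>2m$, we thus have $(H-\vc{P}H)(k)=0$ if $m\nmid k$, and
$|(H-\vc{P}H)(k)|=pz^{m-1}g$ if $m\mid k$. Take $N$ divisible by $m$, and let
$h(k)=H(k)\min(k/N,1)$. Then $|h(N+1)-h(N)|=g$. Since the jumps from $k\ge1$ are
bounded,
\[
\sup_{k\ge1}|(h-\vc{P}h)(k)|\le pz^{m-1}g+O(1/N).
\]
Letting $N\to\infty$ in \eqref{eq:test} proves \eqref{eq:low1}.

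\paragraph{Second example.}
Put $u_j=\frac12\min\{\psi(8j),p/j\}$ for $j\in\bbN$, and let $L\ge0$ be the
number of indices $j$ with $u_j\ge d$. We show that
\begin{equation}\label{eq:low2}
C(d)\ge\frac1{2d}\prod_{j=1}^L\Bigl(1+\frac{u_j}{2p}\Bigr).
\end{equation}
Take $N=8L+1$, and let $\Delta=-1$ for $1\le k\le N$. From $k=N+j$ with
$1\le j\le L$, let $\Delta=-1$, $1$ and $-8j$ with probabilities $p$, $p+u_j$ and
$u_j/(4j)$. The drift there is $-u_j\le-d$, and
$\EE_k[(\Delta^--s)^+]\le2u_j\mathbf{1}(s<8j)\le\psi(s)$. From $k>N+L$, let
$\Delta=-1$ and $1$ with probabilities $p+d$ and $p$.

Let $h=0$ on $\{0,\dots,N\}$. Define $g_j=h(N+j+1)-h(N+j)$ recursively by
$g_0=1$ and
\[
(p+u_j)g_j=pg_{j-1}+\frac{u_j}{4j}\,h(N+j)\quad(1\le j\le L),\qquad
g_j=\frac{p\,g_{j-1}}{p+d}\quad(j>L).
\]
All $g_j$ are positive, $h$ is bounded, and $h-\vc{P}h$ vanishes on
$\{1,\dots,N+L\}$. For $j>L$,
\[
0\le(h-\vc{P}h)(N+j)=(p+d)g_{j-1}-pg_j\le2dg_L .
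\]
For $1\le j\le L$, the recursion gives $g_{j-1}\le\{1+1/(2j)\}g_j$. By induction,
$h(N+j)\le2jg_j$, since
\[
h(N+j)=h(N+j-1)+g_{j-1}\le(2j-1)g_{j-1}\le2jg_j .
\]
Returning to the recursion, we get $pg_{j-1}\ge(p+u_j/2)g_j$. Hence
$1/g_L\ge\prod_{j\le L}\{1+u_j/(2p)\}$, and \eqref{eq:test} proves
\eqref{eq:low2}.

\paragraph{Conclusion.}
The sufficiency parts of (i) and (ii) follow from \eqref{eq:upper}, and the
bound $C(d)\ge1/(2d)$ follows from \eqref{eq:low2}. If $\inf_s\psi(s)>0$, then
for small $d$ the bound \eqref{eq:low1} holds for every $m$, so $C(d)=\infty$.
This proves (i).

If $\sum_j\psi(j)=\infty$, then $\sum_n2^n\psi(2^{n+3})=\infty$ by Cauchy
condensation. It follows that $\sum_n\min\{2^n\psi(2^{n+3}),p\}=\infty$, and
condensation again gives $\sum_ju_j=\infty$. As $d\downarrow0$ we have
$L\to\infty$, so $dC(d)\to\infty$ by \eqref{eq:low2}. This proves (ii), and with
it the case $\alpha>2$ of (iii).

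If $\alpha=2$, the sum in \eqref{eq:upper} is $O(\log(1/d))$. Moreover,
$u_j=c'/j$ for a constant $c'>0$, and $L=\lfloor c'/d\rfloor$. The logarithm of
the product in \eqref{eq:low2} is therefore of order $\log(1/d)$.

If $1<\alpha<2$, the sum in \eqref{eq:upper} has $O(d^{-1/(\alpha-1)})$ nonzero
terms and is $O(d^{-(2-\alpha)/(\alpha-1)})$. Taking
$m=\lfloor\frac12\{c/(2d)\}^{1/(\alpha-1)}\rfloor$ in \eqref{eq:low1} gives a
lower bound of the same order for $\log C(d)$. \qed

\end{document}
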